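# The Price of Learning Geometry: A Computational Threshold at Score Error $\sigma^{-1}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Shen, Hsieh and He showed that the uniform distribution on a data manifold can be recovered from scores whose error grows like $\sigma^{-b}$, for any $b<2$. Their guarantee concerns a stationary law. We ask how much of this tolerance survives when score evaluations are counted, and find a **sharp threshold at $b=1$**. For low-dimensional manifolds of fixed reach in the unit ball of $\mathbb R^d$, we prove that: i) for $b\le1$, polynomially many evaluations suffice, with no assumption on mixing or connectedness; ii) for $1<b<2$, the optimal number of evaluations is $\exp(\Theta(d^{\,b-1}))$; and iii) a sampler confined to small noise levels needs $e^{\Omega(d)}$ evaluations, even if its scores are exponentially accurate. The lower bounds hold for all adaptive algorithms. They already hold for connected manifolds, uniformly distributed data, and error bounds valid on all of $\mathbb R^d$.

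## 1 Introduction

Let $\mu_{\rm data}$ be supported on a compact manifold $\mathcal M\subset\mathbb R^d$, and let $p_\sigma$ be the density of $\mu_{\rm data}*\mathcal N(0,\sigma^2I)$. Li et al. (2025) observed that the score $\nabla\log p_\sigma$ carries the manifold at order $\sigma^{-2}$ and the density at order one. They exploited this gap with the *Tempered Score* (TS) Langevin dynamics
$$dX_t=\sigma^\alpha s(X_t,\sigma)\,dt+\sqrt2\,dW_t .$$
Under their regularity assumptions, if $s$ has error $o(\sigma^{-b})$ and $\max\{b,0\}<\alpha<2$, the stationary law tends to the uniform distribution on $\mathcal M$ as $\sigma\to0$.

This result treats all exponents below $2$ alike. A sampler with a budget may not be able to. In high dimension, even a gently bending curve can be exponentially long, so a local dynamics cannot explore it. Reverse diffusion avoids exploration by using large noise levels, but it accumulates score error along the way. This suggests the following question.

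> *For which error exponents $b$ can the uniform distribution be sampled with polynomially many score evaluations, by any algorithm?*

We answer it with three results.

- **Theorem 4.1** gives a sampler in which the model corrects itself. It runs reverse diffusion with the inaccurate score, then reweights the trajectories using distances read from the same score at small noise. It needs $O(d)$ evaluations for $b<1$ and polynomially many for $b=1$.
- **Theorem 5.1** shows that for $1<b<2$ every sampler needs $\exp(\Omega(d^{\,b-1}))$ evaluations. Theorem 4.1 matches this up to the constant in the exponent. In this range the target is identifiable but expensive to sample.
- **Theorem 5.2** shows that large noise levels are indispensable. The small-noise regime alone requires exponentially many evaluations.

### 1.1 Related Work

**Geometry from inaccurate scores.** The closest work is Li et al. (2025), from which we take the problem and the tempered law $e^{-d_{\mathcal M}/\theta}$. They study mixing on a circle and leave general rates open. Alieva et al. (2026) prove that reverse diffusion reaches the manifold under a fixed relative score error, without controlling the law on it. De Santi et al. (2025) approach uniform sampling by fine-tuning. Permenter and Yuan (2024) analyze denoisers as approximate projections.

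**Query complexity.** Xun and Price (2026) prove a $\tilde\Omega(\sqrt d)$ lower bound for diffusion sampling. Wang and Zhang (2026) determine the complexity for small $L^2$ errors. It lies between $\sqrt d$ and $d$ up to logarithms, and for larger errors their target is no longer identifiable. Giapitzakis et al. (2026) ask about information–computation gaps in a different setting, with $L^2$ errors and a Poincaré inequality. To our knowledge, no tight superpolynomial bound was known in a regime where noisy scores still identify the target.

We borrow from the first two papers the strategy of hiding a random codebook behind a reference oracle. Their error bounds are averages. Ours must hold at every point, and the codebook must be a connected manifold, which requires a different construction.

**Reweighting and condensation.** Importance weights on trajectories are standard when the target energy is known (Neal, 2001; see the survey of Gabrié, 2026). Here the energy has to be extracted from the inaccurate score. Our discretization bound is the martingale argument from stochastic localization (El Alaoui and Montanari, 2022; Benton et al., 2024). The two regimes in our lower bound follow the random-energy picture of Biroli et al. (2024).

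## 2 Preliminaries and Notation

Write $U_{\mathcal M}$ for the normalized volume measure, $d_{\mathcal M}=\frac12\operatorname{dist}^2(\cdot,\mathcal M)$, and $T_{\mathcal M}(r)=\{\operatorname{dist}(\cdot,\mathcal M)\le r\}$. The *reach* is the supremum of the radii $r$ for which every point of $T_{\mathcal M}(r)$ has a unique nearest point $P_{\mathcal M}(x)$. The letters $c,C$ denote positive universal constants that may change from line to line.

**Assumption 2.1 (Manifold and coverage).** $\mathcal M$ is a compact, boundaryless $C^4$ submanifold contained in the unit ball of $\mathbb R^d$. It has dimension $1\le n<d$ and reach at least $\tau\in(0,1]$. Moreover, $\mu_{\rm data}\ge U_{\mathcal M}/\kappa$ for some $\kappa\ge1$.

**Assumption 2.2 (Score oracle).** For some $E>0$ and $b\in[0,2)$, the Borel map $s$ satisfies
$$\sup_{x\in\mathbb R^d}|s(x,\sigma)-\nabla\log p_\sigma(x)|\le E\sigma^{-b}\qquad\text{for all }\sigma>0 .$$

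Equivalently, the denoiser $D(x,\sigma)=x+\sigma^2s(x,\sigma)$ is within $E\sigma^{2-b}$ of
$$D^*(x,\sigma)=\mathbb E[Y\mid Y+\sigma Z=x],\qquad Y\sim\mu_{\rm data},\ Z\sim\mathcal N(0,I).$$
The constant $E$ need not be small.

A *sampler* is a randomized algorithm that knows $(d,n,\tau,\kappa,E,b)$, evaluates $s$ at adaptively chosen pairs $(x,\sigma)$, and outputs a point. Let $Q(\varepsilon)$ be the smallest evaluation budget with which some sampler achieves $W_1(\text{output law},U_{\mathcal M})\le\varepsilon$ on every instance satisfying both assumptions.

## 3 Central Insight: Errors Are Paid For Only Outside the Tube

**Theorem 3.1.** Fix $b\in[0,2)$, $E>0$, $\kappa\ge1$, $0<\tau\le c$ and $0<\varepsilon\le c\tau$. As $d\to\infty$, uniformly in $1\le n\le\sqrt d$,
$$Q(\varepsilon)=\begin{cases}O(d),& b<1,\\ O(d^{\,1+E^2}),& b=1,\\ \exp\big(\Theta(d^{\,b-1})\big),&1<b<2 .\end{cases}$$

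This follows directly from Theorems 4.1 and 5.1. The exponent has a simple explanation. Noise of level $\sigma$ has length about $\sigma\sqrt d$, so reverse diffusion enters the tubular neighborhood at $\sigma\approx\tau/\sqrt d$. From there, projection finishes the job. Until then, score errors distort the law of the trajectory by a relative entropy of order
$$\int_{\tau^2/d}^{1}E^2\sigma^{-2b}\,d(\sigma^2).$$
Knowledge of the geometry lets us undo this distortion, at a cost exponential in its size. The integral is bounded for $b<1$, logarithmic for $b=1$, and of order $E^2(d/\tau^2)^{b-1}$ for $b>1$. The critical case corresponds to a bounded error in the predicted noise $-\sigma s$. The main work is to show that no algorithm can avoid this cost.

## 4 Efficient Geometric Learning: Reweighting by the Tempered Law

Given $\varepsilon\in(0,1)$, set
$$\theta=\frac{\tau^2}{64(d+n^2/\varepsilon)},\qquad \Lambda=E^2\Big(1+\int_1^{1/\theta}\lambda^{b-2}\,d\lambda\Big),$$
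$$L=\Big\lceil\frac{\kappa^2}{\varepsilon^2\theta}\Big\rceil,\qquad h=\frac1{\theta L},\qquad\lambda_j=jh .$$

Lemma B.1 provides a *certified projection*. Using $2d$ evaluations at one small noise level, it either rejects $x$ or returns a point $\hat P(x)$ within $\varepsilon\theta$ of every nearest point to $x$. Certification is needed because a denoiser can have fixed points far from $\mathcal M$, such as the center of a circle. Define
$$g(x)=\exp\big(-|x-\hat P(x)|^2/2\theta\big)$$
if $|x|\le2$, $x$ is not rejected, and $|x-\hat P(x)|\le3\tau/8$. Otherwise put $g(x)=0$. Thus $g$ is a computable version of the tempered law.

**Algorithm.** Run steps 1 and 2 independently $K=\lceil\kappa^2e^\Lambda/\varepsilon\rceil$ times.

1. *Reverse diffusion.* Start from $X_0=0$. For $0\le j<L$, put $X_{j+1}=X_j+hm_j+\sqrt h\,Z_j$ with independent standard Gaussians $Z_j$. Here $m_j=D(X_j/\lambda_j,\lambda_j^{-1/2})$ if $\lambda_j\ge1$, and $m_j=0$ otherwise.
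2. *Weight.* With $x=\theta X_L$, put
$$w=g(x)\exp\Big(\frac{|x|^2}{2\theta}-\sum_{j<L}\Big[\langle m_j,X_{j+1}-X_j\rangle-\frac h2|m_j|^2\Big]\Big).$$
3. *Output.* Select one run with probability proportional to $w$ and return its $\hat P(x)$. Return $0$ if all weights vanish.

**Theorem 4.1.** Under Assumptions 2.1 and 2.2, the output law is within $C\varepsilon$ of $U_{\mathcal M}$ in $W_1$. The number of score evaluations is at most
$$C\,\frac{\kappa^4}{\varepsilon^3}\cdot\frac{d+n^2/\varepsilon}{\tau^2}\cdot e^{\Lambda}.$$

The bound involves neither the volume nor the spectral gap of $\mathcal M$. The proof is in Appendix B.1.

**Remark 4.2.** Accuracy on bounded sets is enough. Theorem 4.1 remains true if the error bound holds only for $\sigma\le1$ and $|x|\le3+\sigma\big(\sqrt d+\sqrt{2\log(L\kappa/\varepsilon)}\big)$.

## 5 Beyond $\sigma^{-1}$: The Uniform Distribution Is Identifiable but Hard

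In this section $d\ge C$, $1\le n\le d/2$ and $\tau\le c$. A sampler is *successful* if it has $W_1$ error at most $c\tau$ for every admissible oracle, whenever $\mathcal M$ is connected, satisfies Assumption 2.1, and $\mu_{\rm data}=U_{\mathcal M}$.

**Theorem 5.1.** Let $\Lambda_0=\min\{d,\ E^2(d/\tau^2)^{b-1}\}$ and suppose $\Lambda_0\ge C\log d$. Under Assumption 2.2, every successful sampler needs at least $e^{c\Lambda_0}$ evaluations.

For fixed $b>1$ and $n^2\le\varepsilon d$, we have $\Lambda\asymp E^2(d/\tau^2)^{b-1}$. The two exponents therefore also agree in their dependence on $E$ and $\tau$, until they reach $d$. Since the data are already uniform, the hardness is caused entirely by the score error.

**Theorem 5.2.** Suppose the oracle is available only for $\sigma\le\tau/\sqrt d$, where its error is at most $\tau^{-1}e^{-c\tau^2/\sigma^2}$ on all of $\mathbb R^d$. Then every successful sampler needs at least $e^{cd}$ evaluations.

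This applies to every discretization or acceleration of TS Langevin that uses only those noise levels.

**The hard manifolds.** Take an exponentially long random curve, which the sampler may know. Splice in a second random curve of comparable length. The second curve is shifted by $\rho$ in a secret direction and shrunk by a factor $1-\rho^2/5$.

If a query has a diffuse posterior, both curves look Gaussian, and the second changes the denoiser by only $O(\rho)$. The oracle may suppress this change. If the posterior is concentrated, the second curve receives almost no weight unless the query is correlated with the secret direction or is otherwise lucky. This has probability $e^{-c\rho^2d}$. The shrinking makes the argument work for arbitrarily distant queries.

Diffuse posteriors require $\sigma\gtrsim d^{-1/2}$, so we can afford $\rho\approx Ed^{\,b/2-1}$. This gives $\rho^2d\approx E^2d^{\,b-1}$. Full proofs are in Appendices B.2–B.4.

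## 6 Conclusion

The range of score errors that preserves the uniform distribution splits in two. Up to $\sigma^{-1}$, geometry makes an inaccurate model correctable at polynomial cost. Between $\sigma^{-1}$ and $\sigma^{-2}$ it remains correctable, but the optimal cost is stretched exponential in the dimension.

**Limitations and future work.** a) As in Li et al. (2025), errors are measured in $L^\infty$. We impose the power law at all noise levels, whereas they need it only as $\sigma\to0$. b) The bounds are worst-case, and the hard manifolds have exponentially large covering numbers. c) We do not determine the best polynomial for $b\le1$. d) We report no experiments.

## References

- A. Alieva, G. Iyer, A. Novikov, L. Ryzhik. Support recovery of diffusion models under the manifold hypothesis. arXiv:2611.18738, 2026.
- J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
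- G. Biroli, T. Bonnaire, V. De Bortoli, M. Mézard. Dynamical regimes of diffusion models. *Nature Communications*, 2024.
- S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
- R. De Santi, M. Vlastelica, Y.-P. Hsieh, Z. Shen, N. He, A. Krause. Provable maximum entropy manifold exploration via diffusion models. arXiv:2506.15385, 2025.
- A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.
- H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 1959.
- M. Gabrié. Leveraging generative models to assist Monte Carlo sampling. arXiv:2608.07648, 2026.
- G. Giapitzakis, A. Moitra, A. Risteski, D. Rohatgi. Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses. arXiv:2611.23617, 2026.
- X. Li, Z. Shen, Y.-P. Hsieh, N. He. When scores learn geometry: rate separations under the manifold hypothesis. arXiv:2509.24912, 2025.
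- R. Neal. Annealed importance sampling. *Statistics and Computing*, 2001.
- P. Niyogi, S. Smale, S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.*, 2008.
- F. Permenter, C. Yuan. Interpreting and improving diffusion models from an optimization perspective. ICML, 2024.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
- S. Wang, X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.
- Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

## A Additional Notation and Preliminaries

Let $\omega_n$ be the volume of the unit $n$-ball and $V=\operatorname{vol}(\mathcal M)$. We use the following known facts.

**(F1)** (Federer, 1959, Theorems 4.8 and 4.18.) The reach is at least $\tau$ if and only if $\operatorname{dist}(z-y,T_y\mathcal M)\le|z-y|^2/2\tau$ for all $y,z\in\mathcal M$. In that case $P_{\mathcal M}$ is $4$-Lipschitz on $T_{\mathcal M}(3\tau/4)$.

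**(F2)** (Niyogi et al., 2008, Proposition 6.1 and Lemma 5.3.) The shape operator $A_\xi$ of a normal vector $\xi$ has norm at most $|\xi|/\tau$. For $y\in\mathcal M$ and $r<\tau/2$,
$$\operatorname{vol}(\mathcal M\cap B(y,r))\ge\omega_nr^n(1-r^2/4\tau^2)^{n/2}.$$
We also use that the tube coordinates $x=y+\xi$ have Jacobian $\det(I-A_\xi)$.

**(F3)** (Vapnik–Chervonenkis; Boucheron et al., 2005, Theorem 5.1.) Let $P_m$ be the empirical measure of $m$ independent samples from $P$. For a class of VC dimension $v$, put $\iota=(v\log(2m+1)+\log(8/q))/m$. With probability at least $1-q$, every set in the class satisfies $P-P_m\le2\sqrt{P\iota}$ and $P_m-P\le2\sqrt{P_m\iota}$.

**(F4)** (Prékopa, 1973.) If $\gamma$ is Gaussian and $f$ is concave, then $t\mapsto\gamma(f\ge t)$ is log-concave.

**(F5)** Let $e\in\mathbb R^k$ be a unit vector and $t\ge0$. If $y$ is uniform on the unit sphere or $y\sim\mathcal N(0,I/k)$, then $\Pr(\langle e,y\rangle\ge t)\le e^{-kt^2/2}$. In the Gaussian case, also $\Pr(|y|^2\le1-2t)\le e^{-kt^2}$.

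## B Proofs of Main Theorems

### B.1 Proof for Section 4

**Lemma B.1 (Certified projection).** Let $0<\zeta\le\tau/8$. Given $|x|\le2$, one can use $2d$ evaluations either to reject $x$ or to return a point within $\zeta$ of every nearest point to $x$ in $\mathcal M$. Points of $T_{\mathcal M}(\tau/2)$ are never rejected. For fixed $b$, the noise level used is polynomial in $\zeta/(d\kappa(1+E))$.

*Proof.* The tube $T_{\mathcal M}(\tau/2)$ lies in $B(0,2)$ and has volume at least $V\omega_{d-n}2^{-d}\tau^{d-n}$. Since $\omega_d\le\omega_n\omega_{d-n}$, we get $V\le4^d\omega_n\tau^{n-d}$. By (F2),
$$\mu_{\rm data}(B(z,t))\ge(t/8)^d/\kappa\qquad(z\in\mathcal M,\ t<\tau/2).$$

Put $r=\zeta/(16\sqrt d)$. Choose $\sigma_0\le1$ so that $E\sigma_0^{2-b}\le r$ and
$$\delta_0:=\sigma_0^2\big(4+\log\kappa+d\log(8/\sigma_0^2)\big)\le r^2/8 .$$
For $|x'|\le3$, the function $\ell_{x'}(y)=\frac12|x'-y|^2-d_{\mathcal M}(x')$ is nonnegative and $4$-Lipschitz on $\mathcal M$. Let $\mathbb E_{x'}$ denote the posterior expectation at $(x',\sigma_0)$. Nonnegativity of relative entropy gives
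$$\mathbb E_{x'}\ell_{x'}\le-\sigma_0^2\log\int e^{-\ell_{x'}/\sigma_0^2}\,d\mu_{\rm data}\le\delta_0 .$$
For the last step, restrict the integral to the ball of radius $\sigma_0^2$ about a nearest point to $x'$.

If $z$ is nearest to $x$ and $y\in\mathcal M$, then
$$\langle x'-x,y-z\rangle=\ell_x(y)+\ell_{x'}(z)-\ell_{x'}(y)\ge-\ell_{x'}(y).$$
Hence $\langle x'-x,D^*(x',\sigma_0)-z\rangle\ge-\delta_0$. Taking $x'=x\pm re_i$ yields
$$D_i(x-re_i,\sigma_0)-2r\le z_i\le D_i(x+re_i,\sigma_0)+2r .$$
Reject if some side of this box exceeds $16r$. Otherwise return its center, which is within $\zeta$ of $z$.

Suppose $x\in T_{\mathcal M}(\tau/2)$. Then $x'\in T_{\mathcal M}(3\tau/4)$, and (F1) gives $\ell_{x'}(y)\ge|y-P_{\mathcal M}(x')|^2/8$. So $|D^*(x',\sigma_0)-P_{\mathcal M}(x')|\le r$, and therefore $|D(x',\sigma_0)-P_{\mathcal M}(x)|\le6r$. Every side is at most $16r$. ∎

Take $\zeta=\varepsilon\theta$. The set $\{g>0\}$ lies between $T_{\mathcal M}(\tau/4)$ and $T_{\mathcal M}(\tau/2)$, and on it $|\log g+d_{\mathcal M}/\theta|\le\varepsilon$. Let $\tilde\pi=g/\int g$. We may assume that $\varepsilon$ is below a small universal constant, since the output always lies in $B(0,2)$.

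**Lemma B.2.** The image of $\tilde\pi$ under $P_{\mathcal M}$ is within $C\varepsilon$ of $U_{\mathcal M}$ in total variation. Moreover, $\tilde\pi\{\tilde\pi>C_0\kappa\, p_{\sqrt\theta}\}\le C\varepsilon$ for a universal $C_0$.

*Proof.* Draw $y\sim U_{\mathcal M}$, and then $\xi\sim\mathcal N(0,\theta I)$ in the normal space at $y$. Relative to this law, $\tilde\pi$ has density proportional to
$$F=\mathbf 1_{\{|\xi|\le\tau/2\}}\,g(y+\xi)\,e^{|\xi|^2/2\theta}\det(I-A_\xi).$$
For $|\xi|\le\tau/2$,
$$e^{-\operatorname{tr}A_\xi-\|A_\xi\|_F^2}\le\det(I-A_\xi)\le e^{-\operatorname{tr}A_\xi}.$$
Given $y$, the trace is a centered Gaussian with variance at most $\theta n^2/\tau^2\le\varepsilon$. Each entry of $A_\xi$ has variance at most $\theta/\tau^2$, so $\mathbb E\|A_\xi\|_F^4\le3\varepsilon^2$. Also,
$$\Pr(|\xi|>\tau/4)\le2^{d/2}e^{-\tau^2/64\theta}\le e^{-1/\varepsilon}\le\varepsilon^2.$$
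By Cauchy–Schwarz, $\mathbb E[F\mid y]=1+O(\varepsilon)$ uniformly in $y$. This proves the first claim, and it also gives
$$\tilde\pi(y+\xi)\le CV^{-1}(2\pi\theta)^{-(d-n)/2}e^{-|\xi|^2/2\theta}\qquad(|\xi|\le\tau/2).\tag{1}$$

Consider the measure $e^{-|z-y|^2/2\theta}\,d\!\operatorname{vol}(z)$ on $\mathcal M\cap B(y,2\sqrt{n\theta})$. By (F2), balls about $y$ up to this radius have at least half their Euclidean volume. So the measure has mass at least $\frac38(2\pi\theta)^{n/2}$. Let $\bar z$ be the normal component of the mean of $z-y$ under its normalization. By (F1), $|\bar z|\le2n\theta/\tau$. Jensen's inequality gives
$$\kappa\,p_{\sqrt\theta}(y+\xi)\ge\tfrac38V^{-1}(2\pi\theta)^{-(d-n)/2}e^{-|\xi|^2/2\theta}\,e^{\langle\xi,\bar z\rangle/\theta}.$$
Comparing with (1), we have $\tilde\pi\le C_0\kappa p_{\sqrt\theta}$ unless $\langle\xi,\bar z\rangle/\theta<-1$. Given $y$, this variable is a centered Gaussian of variance at most $\varepsilon$, so the exception has probability at most $C\varepsilon^2$. Since $\mathbb EF^2\le C$, its $\tilde\pi$-probability is at most $C\varepsilon$. ∎

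**Proof of Theorem 4.1.** We compare four laws of $(X_1,\dots,X_L)$:

- $\mathbb Q$, the law produced by step 1;
- $\mathbb Q^*$, the same chain with the exact posterior mean as drift at every step;
- $\mathbb P$, the law of $(\lambda_jY+W_{\lambda_j})_j$, with $Y\sim\mu_{\rm data}$ and an independent Brownian motion $W$;
- $\Pi=(\tilde\pi/p_{\sqrt\theta})(x)\,\mathbb P$, under which $x=\theta X_L$ has law $\tilde\pi$.

Relative to the driftless walk, $\mathbb P$ has density
$$\int e^{\langle y,X_L\rangle-|y|^2/2\theta}\,d\mu_{\rm data}(y)\ \propto\ p_{\sqrt\theta}(x)\,e^{|x|^2/2\theta}.$$
The density of $\mathbb Q$ is the exponential of the sum in step 2. Thus $w$ is proportional to $\bar w=d\Pi/d\mathbb Q$.

*Discretization.* The process $X(\lambda)=\lambda Y+W_\lambda$ is a diffusion with drift $m^*_\lambda=\mathbb E[Y\mid X(\lambda)]$, which is a martingale bounded by $1$. Girsanov's theorem and orthogonality of martingale increments give
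$$\mathrm{KL}(\mathbb P\|\mathbb Q^*)\le\frac12\sum_j\int_{\lambda_j}^{\lambda_{j+1}}\mathbb E|m^*_\lambda-m^*_{\lambda_j}|^2\,d\lambda\le\frac h2 .$$
By Pinsker's inequality, $\mathrm{TV}(\mathbb P,\mathbb Q^*)\le\varepsilon/\kappa$.

*Score error.* The drifts of $\mathbb Q$ and $\mathbb Q^*$ differ by at most $1$ when $\lambda_j<1$, and by at most $E\lambda_j^{b/2-1}$ afterwards. A Gaussian step with drift difference $e$ has a likelihood ratio with second moment $\exp(h|e|^2)$. Iterating,
$$\mathbb E_{\mathbb Q}(d\mathbb Q^*/d\mathbb Q)^2\le e^{2+\Lambda}.$$

*Resampling.* Let $\mathcal G=\{d\Pi/d\mathbb P\le C_0\kappa,\ d\mathbb P/d\mathbb Q^*\le2\}$. By Lemma B.2 and the two bounds above,
$$\Pi(\mathcal G^c)\le C\varepsilon+2C_0\kappa\,\mathrm{TV}(\mathbb P,\mathbb Q^*)\le C\varepsilon,\qquad \mathbb E_\Pi[\bar w\mathbf 1_{\mathcal G}]=\mathbb E_{\mathbb Q}[\bar w^2\mathbf 1_{\mathcal G}]\le C\kappa^2e^\Lambda.$$
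By Jensen's inequality over the other $K-1$ runs, the law of the selected run dominates
$$\frac{K}{\bar w+K-1}\,\Pi\ \ge\ (1-\bar w/K)_+\,\Pi.$$
Its total variation distance from $\Pi$ is therefore at most $C\varepsilon+C\kappa^2e^\Lambda/K\le C\varepsilon$. Lemma B.2 and $|\hat P-P_{\mathcal M}|\le\varepsilon$ give the $W_1$ bound. The algorithm makes at most $K(L+2d)$ evaluations. ∎

For Remark 4.2, add to $\mathcal G$ the event that all queries in step 1 lie in the stated balls. Its complement has $\mathbb P$-probability at most $\varepsilon/\kappa$. On this event, the density of $\mathbb Q$ is unchanged if $s$ is replaced by the true score outside the balls, so both bounds on $\mathcal G$ persist. Lemma B.1 only queries points of $B(0,3)$.

### B.2 A Random Curve with a Hidden Arc

For a curve $\Gamma$, let $D_\Gamma$ be the exact denoiser of its uniform distribution.

**Proposition B.3.** There are universal $\rho_0,\tau_0\in(0,1)$ with the following property. Let $k\ge C$, $0<\rho\le\rho_0$ and $\rho^2k\ge C\log k$. Define
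$$\Delta(\sigma)=\begin{cases}C\rho,&k\sigma^2\ge1,\\ e^{-c\rho^2/\sigma^2},&k\sigma^2<1.\end{cases}$$
There exist a deterministic continuous map $D_0$ and a random smooth closed curve $\Gamma\subset B(0,2)\subset\mathbb R^k$ of reach at least $\tau_0$. The curve has an arc $H$ carrying a fraction at least $c$ of its length. For each fixed $x\in\mathbb R^k$ and $\sigma>0$,

**(a)** $\Pr\big(|D_\Gamma(x,\sigma)-D_0(x,\sigma)|>\Delta(\sigma)\big)\le e^{-c\rho^2k}$;

**(b)** $\Pr\big(\operatorname{dist}(x,H)\le1/4\big)\le e^{-ck}$.

We construct the curve and prove (b) here. Part (a) is proved in B.3. Put
$$\gamma=\mathcal N(0,I_k/k),\qquad N=4\lceil e^{\nu k}\rceil,\qquad\eta=k^4/N,\qquad\delta=\rho^2/5 .$$
We first choose the universal constant $\nu>0$ small, then $\rho_0$ small, and finally the constant $C$ in the hypotheses large.

**Curves from words.** Let $\psi(a)=e^{-1/(4-a^2)}$ on $(-2,2)$ and $\psi=0$ elsewhere. Put
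$$\varphi(a)=\psi(a)\Big(\sum_{i\in\mathbb Z}\psi(a-i)^2\Big)^{-1/2},\qquad\Phi(a)=(\varphi(a-i))_{i\in\mathbb Z}.$$
Then $|\Phi|=1$. By strict log-concavity, $\psi(a-1)/\psi(a)$ has positive derivative on $(-1,2)$, so $\Phi$ is an injective immersion. Also, $\Phi(a)\perp\Phi(a')$ when $|a-a'|\ge4$. Shift invariance and compactness give
$$|\Phi(a)-\Phi(a')|\ge c\min(1,|a-a'|).\tag{2}$$

A cyclic word of vectors $(\zeta_i)$ defines the closed curve $\sum_i\varphi(a-i)\zeta_i$. Each *window* $w=(w_{-1},\dots,w_2)$ of four consecutive letters gives one segment,
$$y_w(a)=\sum_{i=-1}^2\varphi(a-i)w_i,\qquad a\in[0,1].$$
If the letters are independent with law $\gamma$, then $y_w(a)\sim\gamma$. Moreover, $y_w(a)$ is independent of $y_w'(a)$, because $\langle\Phi,\Phi'\rangle=0$.

**The construction.** Draw independently letters $z_1,\dots,z_N,z_1',\dots,z_N'\sim\gamma$, a uniform index $I\in\mathbb Z_N$, and a uniform unit vector $u$. Put $Sy=(1-\delta)(y-\langle y,u\rangle u)$.

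Let $B$ be the curve of the word $(z_1,\dots,z_N)$. Let $\Gamma$ be the curve of the word
$$(z_{I+1},\dots,z_{I+N},\ Sz_1',\dots,Sz_N'),$$
with $\rho\chi(a)u$ added. The function $\chi$ equals $0$ on the $N-3$ segments that use only unprimed letters. It equals $1$ on the $N-3$ segments that use only primed letters, which form $H$. On the six remaining segments, which form the junction $J$, it interpolates with a fixed smooth profile in $[0,1]$.

Three segments of $B$ are missing from $\Gamma$, and we call their union $R$. Writing $\mathsf m_A$ for arc length on $A$ divided by $N$,
$$\mathsf m_\Gamma=\mathsf m_B-\mathsf m_R+\mathsf m_J+\mathsf m_H.\tag{3}$$

**The good event.** Let $\mathcal E$ be the event that the following hold.

**(E1)** The Gram matrix of the $2N$ letters $z_i,z'_i$ is entrywise within $1/200$ of the identity. Every primed letter has $|\langle z_i',u\rangle|\le1/200$. The six primed letters used in $J$ have $|\langle z'_i,u\rangle|\le\rho$.

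**(E2)** Let $P_N$ be the empirical law of the $N$ cyclic windows of $(z_i)$, or of $(z_i')$, and let $P=\gamma^{\otimes4}$. Every subset of $\mathbb R^{4k}$ defined by at most three polynomial inequalities of degree at most two satisfies
$$\tfrac12P-\eta\le P_N\le2P+\eta,\qquad|P_N-P|\le\sqrt\eta .$$

Gaussian concentration and a union bound give (E1) with probability at least $3/4$, provided $\nu$ is small. For (E2), split the windows into four families of independent windows. The class has VC dimension $O(k^2)$, so (F3) applies to each family with $\iota=O(k^3/N)$. Hence $\Pr(\mathcal E)\ge1/2$.

Fix $(z_i)$ so that $\mathcal E$ still has conditional probability at least $1/2$, and set $D_0=D_B$. From now on only $(z',I,u)$ is random. We bound the probabilities of bad events intersected with $\mathcal E$. The curve in the proposition is $\Gamma$ conditioned on $\mathcal E$, which at most doubles these bounds.

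**Geometry on $\mathcal E$.** Any eight distinct letters of any of the words above have a Gram matrix with spectrum in $[1/2,2]$. Hence all the curves lie in $B(0,2)$, have speed in $[c,C]$, and have second derivative at most $C$.

For small $\rho_0$, inequality (2) passes to $\Gamma$, with $|a-a'|$ read cyclically. The distance from $\Gamma(a')-\Gamma(a)$ to the tangent direction at $a$ is at most $C\min(1,|a-a'|)^2$. By (F1), the reach is at least a universal $\tau_0$. The speed bounds show that $H$ carries a constant fraction of the length.

Each point of $H$ has the form
$$y=(1-\delta)\bar y+\rho u,$$
where $\bar y$ is the projection of some $y_w(a)$ onto $u^\perp$. On $\mathcal E$ we have $1/2\le|\bar y|\le2$.

For a fixed parameter value, the law of $\bar y$ is rotation invariant, and $k|\bar y|^2\sim\chi^2_{k-1}$. Its density relative to $\gamma$ is therefore $c_k/|\bar y|$, and $c_k\le1$ by Jensen's inequality. Thus
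$$\mathbb E[\phi(\bar y)\mathbf 1_{\mathcal E}]\le2\int\phi\,d\gamma\qquad\text{for all }\phi\ge0.\tag{4}$$

**Proof of (b).** Use a parameter grid of mesh $1/k$, with $O(Nk)$ points. If $\mathcal E$ holds and $\operatorname{dist}(x,H)\le1/4$, some grid point has $|\bar y-x|\le1/3$. Bounding the Gaussian density by its maximum gives $\gamma(B(x,1/3))\le(\sqrt e/3)^k$. Now apply (4) and a union bound. ∎

### B.3 A Single Query Rarely Detects the Hidden Arc

We prove Proposition B.3(a). Fix $(x,\sigma)$ and put
$$v=\frac{x}{1+|x|},\qquad\beta=\frac{1+|x|}{\sigma^2},\qquad f(y)=\langle v,y\rangle+(1-|v|)\frac{1-|y|^2}2 .$$
The posterior is obtained by tilting with $e^{\beta f}$. The function $f$ is concave. On $B(0,2)$ it is $2$-Lipschitz and satisfies $|f|\le2$.

Let $Z_A=\int e^{\beta f}d\mathsf m_A$, and let $D_A$ be the tilted mean on $A$. By (3),
$$Z_\Gamma(D_\Gamma-D_B)=Z_H(D_H-D_B)+Z_J(D_J-D_B)-Z_R(D_R-D_B).\tag{5}$$
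Moreover, $Z_\Gamma\ge\max(Z_H,\,Z_B-Z_R)$.

**Case 1: diffuse posterior, $\beta<\nu k/100$.** Here $k\sigma^2\ge1$ and $e^{2\beta}\le N^{1/50}$. On $\mathcal E$ it follows that
$$Z_B,\,Z_H\ge cN^{-1/50},\qquad Z_J+Z_R\le CN^{-49/50}.$$

We compare $D_B$ with its Gaussian counterpart. Fix $a\in[0,1]$ and a unit vector $e$, and consider three functions of a window:
$$F_1=\exp(\beta f(y_w(a))),\qquad F_2=2+\langle e,y_w(a)\rangle\ \text{ or }\ F_2=1,\qquad F_3=|y_w'(a)|.$$
Each has superlevel sets defined by one inequality of degree at most two. Clip them to $[0,e^{2\beta}]$, $[0,4]$ and $[0,C]$ respectively. This changes nothing on the actual windows. By the layer-cake formula and (E2), the empirical and Gaussian means of the clipped product differ by at most $Ce^{2\beta}\sqrt\eta\le N^{-1/3}$.

For a Gaussian window, clipping occurs with probability at most $e^{-c_0k}$, where $c_0$ does not depend on $\nu$. Since $f(y)\le\langle v,y\rangle+\frac12$, we have $\|F_1F_2F_3\|_{L^2}\le Ce^{2\beta}$. By Cauchy–Schwarz, removing the clipping costs at most $N^{-1/3}$ when $\nu\le c_0$.

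Under the Gaussian law, $F_3$ is independent of $F_1F_2$. Integrate over $a$ and take the ratio for the two choices of $F_2$. This shows that $D_B$ is close to the tilted mean of $\gamma$:
$$D_B=\frac{\beta v}{k+\beta(1-|v|)}+O(N^{-1/4}).$$

The same argument applies to $H$, with $u$ held fixed and $Sy_w(a)+\rho u$ in place of $y_w(a)$. This expression is affine in $w$, so (E2) covers all $u$ at once. Omitting three windows costs $O(e^{2\beta}/N)$. The Gaussian law is now $\mathcal N(\rho u,(1-\delta)^2(I-uu^\top)/k)$, so
$$D_H=\rho u+\frac{\beta\,(v-\langle v,u\rangle u)}{k(1-\delta)^{-2}+\beta(1-|v|)}+O(N^{-1/4}).$$

By (F5), $|\langle v,u\rangle|\le\rho$ except with probability $2e^{-\rho^2k/2}$. In that event $|D_H-D_B|\le C\rho$, and (5) gives $|D_\Gamma-D_B|\le C\rho$.

**Case 2: concentrated posterior, $\beta\ge\nu k/100$.** The shift and the shrinking combine to contract $f$. For a point $y=(1-\delta)\bar y+\rho u$ of $H$, on $\mathcal E$,
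$$f(y)-(1-\delta)f(\bar y)=\rho\langle v,u\rangle+\frac{1-|v|}2\big[\delta+\delta(1-\delta)|\bar y|^2-\rho^2\big]\le\rho\langle v,u\rangle.\tag{6}$$
We used $\bar y\perp u$, $|\bar y|\le2$ and $\rho^2=5\delta$.

*Step 1: Gaussian tails.* Let $G(t)=\gamma(f\ge t)$. There is a universal $C_1\ge1$ such that, for each fixed $t\in(0,1/10]$ and all large $k$, uniformly in $v$,
$$e^{-C_1t^2k}\le G(t)\le2e^{-t^2k/2}.\tag{7}$$
Indeed, $f$ is a convex combination of $\langle\hat v,y\rangle$ and $(1-|y|^2)/2$ for a unit vector $\hat v$. The upper bound follows from (F5).

For the lower bound, let $\gamma'=\mathcal N(2t\hat v,(1-4t)I/k)$. Under $\gamma'$ the two terms concentrate at $2t$ and $2t-2t^2$, so $\gamma'(f\ge t)\ge1/2$. Also, $\mathrm{KL}(\gamma'\|\gamma)\le Ct^2k$. Now use $\gamma'(A)\log(1/\gamma(A))\le\mathrm{KL}(\gamma'\|\gamma)+\log2$.

Define $t_0$ by $G(t_0)=4\eta$, and put $t_1=\nu/(200C_1)$. For $\nu<1/800$, (7) gives $t_1\le t_0\le1/20$. By (F4), $\log G$ is concave. Its slopes at $t_0$ lie between those of its chords over $[-2,t_0]$ and $[t_0,1/10]$. Since $G(-2)\ge1/2$, these slopes lie in $[-Ck,-ck]$. Hence, for all $t\ge0$,
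$$G(t_0+t)\le4\eta e^{-ckt},\qquad G(t_0-t)\le4\eta e^{Ckt}.\tag{8}$$

*Step 2: the known curve has large weight.* Put
$$\bar Z=\int e^{\beta\min(f,t_0)}\,d\gamma=\int_{-\infty}^{t_0}\beta e^{\beta t}G(t)\,dt .$$
For $t\le t_0$, (E2) and the lower bound on the speed give $\mathsf m_B(f\ge t)\ge cG(t)$. Therefore
$$Z_B\ge c\bar Z,\qquad\bar Z\ge4\eta e^{\beta t_0},\qquad\bar Z\ge e^{\beta t_1}G(t_1)\ge e^{\beta t_1/2}.\tag{9}$$
The last inequality uses (7) and $C_1t_1k\le\beta/2$.

*Step 3: four likely events.* Let $r=\delta t_1/8$, a constant multiple of $\rho^2$. Each of the following fails on $\mathcal E$ with probability at most $e^{-c\rho^2k}$.

1. $\rho\langle v,u\rangle\le r$. This is (F5).

2. $f(\bar y)\le t_0+r$ along all of $H$. Use a grid of mesh $1/k$. By (4) and (8), the failure probability is at most $CNk\,G(t_0+r-C/k)\le Ck^5e^{-ckr}$. The factor $k^5$ is absorbed because $\rho^2k\ge C\log k$.

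3. $\int e^{\beta\min(f(\bar y),t_0)}\,d\mathsf m_H\le e^{\beta r}\bar Z$. By (4) and Markov's inequality, the failure probability is at most $Ce^{-\beta r}$.

4. $f\le t_0-\rho$ on $J\cup R$. For a point of $J\cup R$, let $y^0$ be obtained by dropping the shift and replacing each $Sz_i'$ by $z_i'$. By (E1), this moves the point by at most $C\rho$. The unprimed letters in $y^0$ come from a uniformly random window of $B$. Condition on the primed letters, apply (E2) to that window, and average. This gives $\Pr(f(y^0)\ge t)\le2G(t)+\eta$. A grid of $O(k)$ points and (8) bound the failure probability by $Ck\eta e^{C\rho k}$. This is at most $e^{-\nu k/2}$ for small $\rho_0$.

*Step 4: conclusion.* Suppose $\mathcal E$ and these four events hold. By (6), Hölder's inequality and (9),
$$Z_H\le Ce^{\beta r}\Big(\int e^{\beta f(\bar y)}\,d\mathsf m_H\Big)^{1-\delta}\le Ce^{3\beta r}\bar Z^{1-\delta}\le Ce^{3\beta r-\delta\beta t_1/2}\bar Z=Ce^{-\beta r}\bar Z .$$
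Similarly,
$$Z_J+Z_R\le CN^{-1}e^{\beta(t_0-\rho)}\le Ce^{-\beta\rho}\bar Z.$$
Now (5) and (9) give $|D_\Gamma-D_B|\le Ce^{-\beta r}$. We have $\beta\ge\max(\sigma^{-2},\nu k/100)$ and $\rho^2k\ge C\log k$. So this bound is at most $\min(\rho,e^{-c\rho^2/\sigma^2})$, which proves Proposition B.3. ∎

### B.4 Proofs for Section 5

Let $\ell=\tau/\tau_0$, which is at most $1/3$ when $\tau\le c$. If $n=1$, take $k=d$ and $\mathcal M=\ell\Gamma$. If $n\ge2$, take $k=d-n$ and
$$\mathcal M=\ell(\Gamma\times\mathbb S^{n-1})\subset\mathbb R^k\times\mathbb R^n.$$
Nearest points in a product are found factor by factor. Hence $\mathcal M$ is connected and satisfies Assumption 2.1. Let $\mathcal H\subset\mathcal M$ be the part corresponding to $H$, so that $U_{\mathcal M}(\mathcal H)\ge c_1$ for a universal $c_1$.

The exact denoiser $D^*$ of $U_{\mathcal M}$ has first component $\ell D_\Gamma(x_1/\ell,\sigma/\ell)$. Its second component, if present, does not depend on $\Gamma$. Let $\tilde D_0$ be obtained by replacing $D_\Gamma$ with $D_0$.

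Define the oracle's denoiser $D(x,\sigma)$ as the point nearest to $\tilde D_0(x,\sigma)$ in the closed ball of radius $\ell\Delta(\sigma/\ell)$ about $D^*(x,\sigma)$. It is continuous in $x$, and its error is at most $\ell\Delta(\sigma/\ell)$ everywhere.

Run a sampler with budget $Q$ on $\tilde D_0$. Its queries and output are independent of $\Gamma$. By Proposition B.3(a), the run on $D$ with the same randomness is identical, except with probability $Qe^{-c\rho^2k}$. By (b), the output of the run on $D$ is within $\ell/4$ of $\mathcal H$ with probability at most
$$Qe^{-c\rho^2k}+e^{-ck}.$$
If $Q\le e^{c\rho^2k/2}$, this is at most $c_1/2$. The same bound then holds for some fixed $\Gamma$. For that instance, the $1$-Lipschitz function $(\ell/4-\operatorname{dist}(\cdot,\mathcal H))_+$ shows that the $W_1$ error is at least $c_1\ell/8$. So the sampler is not successful. It remains to choose $\rho$ so that the oracle is admissible.

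**Proof of Theorem 5.1.** Take $\rho^2=c_2\Lambda_0/k$ with a small universal $c_2$. The hypotheses of Proposition B.3 then hold. Assumption 2.2 requires $\Delta(\sigma)\le E\ell^{1-b}\sigma^{2-b}$ for all $\sigma>0$.

If $q=1/(k\sigma^2)>1$, then $\Delta(\sigma)=e^{-c\rho^2kq}\le k^{-q}\le\rho/q$. Hence, for every $\sigma$,
$$\Delta(\sigma)\le C\rho\min(1,k\sigma^2)\le C\rho\,k^{1-b/2}\sigma^{2-b}.$$
It therefore suffices that $C^2\rho^2k\le E^2(k/\ell^2)^{b-1}$. This holds for small $c_2$, because $k/\ell^2\asymp d/\tau^2$ and $|b-1|\le1$. ∎

**Proof of Theorem 5.2.** Take $\rho=\rho_0$. For $\sigma\le\tau/\sqrt d$ we have $\ell^2/\sigma^2>k$. The score error is then at most
$$\ell\sigma^{-2}e^{-c\ell^2/\sigma^2}\le\tau^{-1}e^{-c'\tau^2/\sigma^2}$$
for a universal $c'>0$, since $k$ is large. The oracle is admissible, and the lower bound $e^{c\rho_0^2k/2}$ is exponential in $d$. ∎
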